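# When the Baseline Reacts: Missing Mass Limits the Certification of Forecasting Skill

Claude

*Autonomous unpublished manuscript*

**Abstract.** A baseline computed from earlier outcomes influences which situations are observed again. We determine what this costs a test of forecast skill beyond that baseline. Forecasts and outcomes are bounded, and each of countably many baseline categories has an unknown outcome mean. Tests must be valid when forecast and baseline respond arbitrarily to the past; power is assessed against i.i.d. data. For every baseline law, the smallest certifiable conditional covariance has order $n^{-1/2}$ plus the expected missing mass, up to a factor $1\pm\eta$ in the sample size for any fixed $\eta>0$. A forward-matching certificate attains this without knowing the law. The lower bound shows that forecasts with no skill can reproduce an i.i.d. sample with genuine skill, up to exponentially small error. For binary variables and $K$ categories, detecting conditional dependence of small size $\varepsilon$ takes order $K/\varepsilon+\sqrt K/\varepsilon^2$ observations, so sublinear testing is impossible. For a uniform baseline on $[0,1]^d$ with an $s$-Hölder effect, $s\le1$, the boundary has order $n^{-\min(1/2,s/d)}$.

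## I. Introduction

A retailer sorts recent sales into bins and asks whether a new forecast adds anything to the bin. The natural check compares each outcome with another outcome from the same bin. Both share the unknown bin effect, so the difference removes it.

Ni, Medda and Okhrati [1] show which comparison is safe when forecasts use past outcomes and the nuisance is an entity mean: the reference outcome should come later. This works because the entity is sure to be observed again. A bin carries no such promise, and its return can depend on the very outcome under evaluation. Their category certificate assumes independent draws, and their temporal result does not cover baseline adjustment. How much skill can be certified when both complications are present?

**The boundary.** The answer is the *missing mass*, the probability that the next observation falls in a category not yet seen. We require validity under arbitrary feedback and power against i.i.d. laws with bounded variables. For every baseline law, Theorem 1 bounds the detection boundary on both sides by the missing mass plus $n^{-1/2}$. The bounds agree up to constants and a factor $1\pm\eta$ in the sample size.

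**Why no test does better.** Theorem 2 takes any i.i.d. law whose conditional dependence is small enough relative to each category's chance of going unseen. It reproduces the joint law of all forecasts, baselines and outcomes by mixing processes in which the forecast has no skill. No diagnostic applied to the data can expose this feedback.

**Consequences.** With $K$ equally likely categories and fixed skill, order $\sqrt K$ observations suffice if only the forecast reacts to outcomes. Order $K$ are necessary if the baseline may also react. Theorem 3 gives the sample complexity of omnibus testing for binary variables. Theorem 4 gives the rate for a uniform continuous baseline with a Hölder effect.

## II. Related Work

For i.i.d. data, conditional independence is untestable given an unrestricted continuous variable [2]. With discrete conditioning, tests exploit repeated categories, and the impossibility result applies when repeats are absent [3]. Sharp rates are known in discrete and smooth models [4], [5]. For binary variables and $K$ categories, Canonne et al. [4] obtain the sample complexity

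$$\max\Big\{\frac{\sqrt K}{\varepsilon^2},\ \min\Big(\frac{K^{7/8}}{\varepsilon},\frac{K^{6/7}}{\varepsilon^{8/7}}\Big)\Big\}.\tag{1}$$

Our impossibility result holds even when repeats are abundant.

Later outcomes serve as references in forward orthogonal deviations [6] and in [1]. Feedback can destroy point identification in short panels with heterogeneous effects [7], [8]. Chernozhukov et al. [9] bound panel effects by assigning worst-case values when a regressor value never occurs. Our certificate combines forward references with that device.

In linear regression, Mikusheva and Sølvsten [10] handle many regressors when feedback lasts finitely many periods. Online debiasing permits general adaptive designs [11]. The lower bounds in [12], [13] concern estimation under unfavorable adaptive designs. Ours limit power at ordinary i.i.d. laws, for each baseline distribution separately.

Missing mass originates with Good [14]. Constructing a signal by prescribing its posteriors follows the splitting idea of Aumann and Maschler [15].

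## III. Methodology

### A. Target and interpretation

At time $t=1,\dots,n$, a baseline category $Z_t$ and a forecast $X_t\in[-1,1]$ precede an outcome $Y_t\in[-1,1]$. Let $\mathcal G_t$ be generated by all earlier observations and $(Z_t,X_t)$. Put $\mu_t=\mathbb E[Y_t\mid\mathcal G_t]$.

For $B\in(0,1]$, the null $\mathcal N(B)$ contains every process for which some fixed function $m$, with $|m|\le B$, satisfies

$$\mu_t=m(Z_t)\qquad(t=1,\dots,n).\tag{2}$$

The rule producing $(Z_t,X_t)$ is unrestricted. Under (2), the forecast carries no information about the outcome mean beyond its category. The choice $B=1$ leaves the category effects unrestricted.

An alternative is an i.i.d. law $P$ with category masses $p=(p_z)$. Write

$$m_P(z)=\mathbb E[Y\mid Z=z],\qquad\theta_z=\operatorname{Cov}(X,Y\mid Z=z),\qquad\theta(P)=\sum_zp_z\theta_z.$$

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The *detection boundary* $\delta_n^*(p,B)$ is the infimum of those $\delta$ for which some test has

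- level $\alpha$ on $\mathcal N(B)$, and
- power at least $1-\beta$ at every $P$ with masses $p$, $|m_P|\le B$ and $\theta(P)\ge\delta$.

The test may use $p$. The expected missing mass of a Poisson$(t)$ sample is

$$M(t)=\sum_zp_ze^{-tp_z}.$$

### B. The detection boundary

**Theorem 1 (Missing-mass law).** *For each $\eta\in(0,1]$ there are positive $c,C,n_0$, depending only on $\eta,\alpha,\beta$, with the following property. For all $n\ge n_0$, all countable $p$ and all $B\in(0,1]$,*

$$\max\Big\{\min\Big(B,\frac\eta{13}\Big)M\big((1+\eta)n\big),\ \frac c{\sqrt n}\Big\}\ \le\ \delta_n^*(p,B)\ \le\ 2B\,M\big((1-\eta)n\big)+\frac C{\sqrt n}.\tag{3}$$

*The upper bound is attained by a test that does not use $p$. If alternatives are restricted to $m_P=0$, then (3) holds with $2B$ replaced by $B$.*

In the last case the two coefficients of $M$ coincide when $B\le\eta/13$. Roughly, the skill that feedback can counterfeit equals the permitted baseline effect times the missing mass.

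### C. Reproducing skill without skill

The next result allows $X$ and $Y$ to take values in any standard Borel spaces. For $b\in(0,1)$, set

$$\gamma_b=\frac{3b}{1-b}\,e^{b/(1-b)}.$$

**Theorem 2 (Simulation by feedback).** *Fix $T>0$ and $b\in(0,1)$. Let $P$ have countable masses $p$, and let $Q_z$ be the law of $Y$ given $Z=z$. Suppose*

$$P(dy\mid X=x,Z=z)=\{1+f_z(x,y)\}\,Q_z(dy),\qquad|f_z|\le\delta_z:=b\,e^{-(1+\gamma_b)Tp_z}.\tag{4}$$

*Then there are a random kernel $\widetilde Q$ and observations $(Z_t,X_t,Y_t)_{t\le n}$ such that:*

1. *Given $\widetilde Q$ and $\mathcal G_t$, the outcome $Y_t$ has law $\widetilde Q_{Z_t}$.*
2. *Each $\widetilde Q_z$ equals $\{1+a f_z(x',\cdot)\}Q_z$ for some $x'$ and $a\in[0,b/\delta_z]$. Its density relative to $Q_z$ therefore lies in $[1-b,1+b]$.*
3. *The law of the observations is within total variation distance $\Pr\{\mathrm{Poisson}(T)<n\}$ of $P^n$.*

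For $T=(1+\eta)n$ with $\eta\le1$, this distance is at most $e^{-\eta^2n/4}$. Any level-$\alpha$ test that is valid for all processes in item 1 thus has power at most $\alpha+e^{-\eta^2n/4}$ at $P$.

The mechanism is a concealed form of survivorship. In a category with no true effect, the baseline returns more readily after a lucky forecast. This would leave too many failures among the abandoned categories. The baseline also abandons some categories whose true effect agrees with the forecast, and these restore the balance. The room available for this exchange is the probability of not returning.

### D. Forward references give a certificate

**Algorithm 1: Forward matching.**

1. Fix a scoring length $1\le\ell\le n/2$.
2. Match the $j$th visit to $z$ among times $t\le\ell$ with the $j$th visit to $z$ after time $\ell$, if there is one. Call the partner $\pi(t)$.
3. Compute
$$S=\sum_{t\le\ell\ \text{matched}}X_t(Y_t-Y_{\pi(t)})+\sum_{t\le\ell\ \text{unmatched}}(X_tY_t-B|X_t|).$$
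4. Return $L_\alpha=S/\ell-2\sqrt{\log(1/\alpha)/\ell}$, and reject if $L_\alpha>0$.

**Proposition 1 (Observable certificate).** *For every process,*

$$\Pr\Big\{L_\alpha>\frac1\ell\inf_{|m|\le B}\sum_{t\le n}|\mu_t-m(Z_t)|\Big\}\le\alpha.$$

*In particular, the test has level $\alpha$ on $\mathcal N(B)$. Under an i.i.d. law with $B_P=\sup_z|m_P(z)|\le B$, with probability at least $1-\beta$,*

$$\frac S\ell\ge\theta(P)-(B+B_P)\,M\big(n-2\sqrt{n\ell}\big)-\frac2\ell\sqrt{\frac n\beta}.\tag{5}$$

*Here $M(t)$ is read as $1$ for $t<0$.*

**Rank targets.** For real forecasts $V$ and outcomes $W$, the category target of [1] is $\vartheta=\mathbb E\operatorname{Cov}(F_V(V),F_W(W)\mid Z)$, where $F_V,F_W$ are population midrank functions.

**Corollary 1 (Category-adjusted ranks).** *Let the null state that $W_t$, given the past and $(Z_t,V_t)$, has a fixed unknown law depending only on $Z_t$. The detection boundary for $\vartheta$ satisfies (3) with $B=1$, up to constant factors depending on $\eta,\alpha,\beta$.*

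### E. Feedback into the forecast alone

Call the baseline *exogenous* if (2) also holds conditionally on the whole sequence $Z_1,\dots,Z_n$. The forecast may still use past outcomes.

**Proposition 2 (Exogenous baseline).** *For $2\le n\le K$, there is a test with level $\alpha$ over exogenous nulls. It has power at least $1-\beta$ at every i.i.d. law with $Z$ uniform on $K$ categories and $\theta(P)\ge C\sqrt K/n$, where $C=C(\alpha,\beta)$.*

### F. Dependence of unknown sign

Let $X,Y\in\{-1,1\}$ and $D(P)=\sum_zp_z|\theta_z|$. This is twice the total variation distance from $P$ to the product of its conditional marginals. Let $n^*(K,\varepsilon)$ be the least sample size permitting level $\alpha$ on $\mathcal N(1)$ and power $1-\beta$ at all i.i.d. laws with at most $K$ categories and $D(P)\ge\varepsilon$.

**Theorem 3 (Omnibus sample complexity).** *For all $K\ge1$ and $\varepsilon\le\varepsilon_0(\alpha,\beta)$,*

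$$n^*(K,\varepsilon)\asymp\frac K\varepsilon+\frac{\sqrt K}{\varepsilon^2},$$

*with constants depending only on $\alpha,\beta$.*

Compared with (1), feedback preserves the first term and replaces the sublinear terms by $K/\varepsilon$.

### G. Continuous baselines

Let $Z_t\in[0,1]^d$ and $s\in(0,1]$. Restrict both $m$ in (2) and $m_P$ to functions with $|m|\le1$ and $|m(z)-m(z')|\le\|z-z'\|_\infty^s$. Under the alternatives, $Z$ is uniform and $\theta(P)=\mathbb E\operatorname{Cov}(X,Y\mid Z)$.

**Theorem 4 (Smooth baseline effects).** *For fixed $d,s,\alpha,\beta$, the detection boundary has order $n^{-\min(1/2,\,s/d)}$. For $d>2s$ and an exogenous baseline, it is $O(n^{-2s/(d+2s)})$, which is polynomially smaller.*

## IV. Results and Analysis

The following calculations apply the theorems with $B=1$.

### A. How the baseline law changes the answer

| Baseline law | Missing mass $M(t)$ | Consequence under feedback |
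|---|---|---|
| Uniform on $K$ categories | $e^{-t/K}$ | Small skill $\delta$ needs $n\asymp K\log(1/\delta)+\delta^{-2}$ |
| Worst case on $K\le n$ categories | At most $K/(et)$ | $\delta_n^*\asymp K/n+n^{-1/2}$ |
| $p_z\propto z^{-a}$, $a>1$ | Of order $t^{-(1-1/a)}$ | $\delta_n^*\asymp n^{-\min(1/2,\,1-1/a)}$ |

The second row is attained by giving $K-1$ categories mass $1/n$ each.

In the first row, suppose $\delta\to0$ and $K\delta^2\log(1/\delta)\to\infty$. Since $\eta$ is arbitrary, the required sample size is then $(1+o(1))K\log(1/\delta)$. If $n/K$ stays bounded, the boundary stays away from zero. Collecting more data does not help if the number of categories grows in proportion.

### B. Same data, different certificates

Take $n=10^6$ and $K=3\times10^6$ equally likely categories. Forecast and outcome are fair signs that agree with probability $0.55$, so $\theta=0.1$.

About $134{,}000$ categories are visited at least twice. The statistic behind Proposition 2 has mean about $26$ standard errors above zero.

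Condition (4) nevertheless holds with $b=1/4$ and $T=1.1n$. Every test valid under baseline feedback therefore has power at most $\alpha+e^{-2500}$. All of the apparent evidence rests on exogeneity of the baseline.

## V. Conclusion

A later reference protects a comparison only when that reference arrives. If arrival may depend on outcomes, the missing mass determines how much skill can be counterfeited. Forward matching with a worst-case charge for unmatched observations attains this limit.

**Limitations.** Validity holds for arbitrary feedback, but the power results concern i.i.d. alternatives. The simulating baseline rule is tailored to the target law; an evaluator who knows the actual rule faces a smaller null. Category effects are constant over time, so drift can also cause rejection. We do not remove the factors $1\pm\eta$ from (3) or identify the best constant for $B=1$.

## Appendix: Proofs

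We use one concentration fact. For bounded $\mathcal G_t$-measurable weights $w_t$, Hoeffding's lemma [16] gives

$$\mathbb E\exp\Big\{\sum_tw_t(Y_t-\mu_t)-\tfrac12\sum_tw_t^2\Big\}\le1.\tag{6}$$

Rescaling the weights gives

$$\Pr\Big\{\sum_tw_t(Y_t-\mu_t)>\sqrt{2v\log(1/\alpha)},\ \sum_tw_t^2\le v\Big\}\le\alpha.\tag{7}$$

### Proof of Theorem 2

For each category $z$, take an independent Poisson process of rate $p_z$ on $[0,T]$. Mark its points, called visits, independently with $(X,Y)\sim P(\cdot\mid Z=z)$. In time order, all visits form an i.i.d. sample from $P$ of Poisson$(T)$ length. We keep these data and draw $\widetilde Q_z$ from the last visit to $z$.

*Step 1: Candidate posteriors.* Fix $z$ and drop its subscript. Rescale time so that visits have rate one on $[0,\lambda]$, where $\lambda=Tp_z$. Index a visit by its remaining time $u\in[0,\lambda]$. Let $P_X$ be the forecast law in this category. After changes on null sets,

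$$\int f(x,y)\,Q(dy)=0\ \text{ for all }x,\qquad\int f(x,y)\,P_X(dx)=0\ \text{ for all }y.$$

Write $\gamma=\gamma_b$ and $\kappa=e^{-\gamma\lambda}$, so that $\delta=b\kappa e^{-\lambda}$. For $0\le r\le\lambda$, define

$$R(r)=\kappa e^{-r},\qquad a(r)=\frac\delta{R(r)}=be^{r-\lambda},\qquad q(r)=\frac{1+\delta}{1-a(r)}.$$

A *label* is a pair $\xi=(r,x')$. It represents the outcome law $(1+\psi_\xi)Q$, where

$$\psi_\xi(y)=f(x',y)/R(r),\qquad|\psi_\xi|\le a(r)\le b.$$

An extra neutral label $\circ$ has $\psi_\circ=0$. These laws have the form required in item 2.

On non-neutral labels, define the measures

$$\begin{aligned}
F_u(dr,dx')&=\mathbf 1\{r<u\}\,R(r)\,e^{(q(r)-1)(u-r)}\,dr\,P_X(dx'),\\
A_u^x&=R(u)\,\mathbf 1_{(u,x)}+qF_u,\\
\nu_u^{x,y}(d\xi)&=\frac{1+\psi_\xi(y)}{1+f(x,y)}\,A_u^x(d\xi).
\end{aligned}$$

Here $\mathbf 1_{(u,x)}$ is a unit point mass, and $qF_u$ has density $q(r)$ relative to $F_u$. Write $|\cdot|$ for total mass. Since $f(\cdot,y)$ has $P_X$-mean zero, only the point mass contributes to the mean of $\psi_\xi(y)$. Hence

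$$\int\psi_\xi(y)\,A_u^x(d\xi)=f(x,y),\qquad|\nu_u^{x,y}|=\frac{|A_u^x|+f(x,y)}{1+f(x,y)}.\tag{8}$$

*Step 2: A valid last-visit rule.* We claim that

$$\rho_u^{x,y}=e^u(\nu_u^{x,y}-F_u)$$

is a nonnegative measure of mass at most one. Nonnegativity follows from $(1+\psi_\xi)q/(1+f)\ge(1-a)q/(1+\delta)=1$.

Put $I_u=\int(q-1)\,dF_u$, so that $|A_u^x|=R(u)+|F_u|+I_u$. By (8), the mass bound is equivalent to

$$R(u)+I_u+f(x,y)\{1-e^{-u}-|F_u|\}\le e^{-u}.\tag{9}$$

Since $R\le1$, we have $\delta\le a(r)$ and therefore $q(r)-1\le2a(r)/(1-b)$. It follows that

$$(q(r)-1)(u-r)\le\frac{2b}{1-b}(\lambda-r)e^{-(\lambda-r)}\le\frac b{1-b}.$$

With $H=e^{b/(1-b)}$, the density of $F_u$ in $r$ is thus at most $HR(r)$. Using $a(r)R(r)=\delta$,

$$|F_u|\le Hu,\qquad I_u\le\frac{2\delta Hu}{1-b},\qquad\big|1-e^{-u}-|F_u|\big|\le Hu.$$

The left side of (9) is consequently at most

$$\kappa e^{-u}+\frac{3\delta Hu}{1-b}=\kappa e^{-u}+\kappa\gamma ue^{-\lambda}\le e^{-u}e^{-\gamma\lambda}(1+\gamma\lambda)\le e^{-u}.$$

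This proves the claim.

If the last visit is $(u,x,y)$, draw the label from $\rho_u^{x,y}$, giving the unused probability to $\circ$. If there is no visit, use $\circ$. Let $\widetilde Q_z$ be the law that the label represents.

*Step 3: The actual posteriors.* Let $\bar\rho_r$ be the average of $\rho_r^{x,y}$ over the mark law $(1+f(x,y))Q(dy)P_X(dx)$. Averaging $\nu_r^{x,y}$ over $y$ given $x$ returns $A_r^x$. Hence

$$e^{-r}\bar\rho_r=R(r)\,\mathbf 1_r\otimes P_X+(q-1)F_r.$$

Integrate this over $r\in(0,u)$. The resulting density at $r'<u$, relative to $dr'\,P_X(dx')$, is

$$R(r')+\int_{r'}^u(q(r')-1)R(r')e^{(q(r')-1)(r-r')}\,dr=R(r')e^{(q(r')-1)(u-r')}.$$

Thus $\int_0^ue^{-r}\bar\rho_r\,dr=F_u$.

Consider the $j$th visit, say $(u,x,y)$. Let $\mathcal K_j$ be generated by the earlier visits and $(u,x)$. Given $\mathcal K_j$ and $y$, this visit is the last with probability $e^{-u}$. Otherwise the last visit has remaining time with density $e^{-r}$ on $(0,u)$ and an independent mark. On non-neutral labels, the conditional law of the label is therefore

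$$e^{-u}\rho_u^{x,y}+F_u=\nu_u^{x,y}.$$

By (8), the neutral label has conditional probability $(1-|A_u^x|)/(1+f(x,y))$. In particular $|A_u^x|\le1$. Extend $A_u^x$ to a probability measure by giving $\circ$ the mass $1-|A_u^x|$. The formula defining $\nu_u^{x,y}$ then holds for all labels.

The joint law of outcome and label given $\mathcal K_j$ is now

$$\{1+f(x,y)\}\,Q(dy)\,\nu_u^{x,y}(d\xi)=\{1+\psi_\xi(y)\}\,Q(dy)\,A_u^x(d\xi).$$

Given $\mathcal K_j$ and the label, the outcome has law $(1+\psi_\xi)Q=\widetilde Q_z$.

*Step 4: Combining categories.* The other categories and their labels are independent of category $z$ and its label. We may add them to the conditioning in Step 3.

The event that the $t$th visit overall is the $j$th visit to $z$ is determined by $\mathcal K_j$ and the other categories. On that event, the earlier observations and $(Z_t,X_t)$ are determined as well. Summing over $(z,j)$ and applying the tower property proves item 1 on the event that a $t$th visit exists.

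If there are fewer than $n$ visits, complete the sample with a fixed category and forecast, drawing outcomes independently from the corresponding $\widetilde Q_z$. Item 1 holds for these observations too. The result can be coupled to agree with a sample from $P^n$ whenever there are at least $n$ visits. This proves item 3. ∎

### Proof of Proposition 1

Set $w_t=X_t$ for $t\le\ell$, set $w_{\pi(t)}=-X_t$ for each partner, and let all other weights be zero. Whether an observation is a partner is known before its outcome. The weights are therefore $\mathcal G_t$-measurable, and $\sum w_t^2\le2\ell$.

Matched category effects cancel. For every $|m|\le B$,

$$S\le\sum_tw_t\{Y_t-m(Z_t)\}\le\sum_tw_t(Y_t-\mu_t)+\sum_t|\mu_t-m(Z_t)|.$$

Take the infimum over $m$ and apply (7) to obtain the first claim.

Now let the data be i.i.d., and put $k=n-\ell$. Let $N_z$ and $N_z'$ count visits in the first $\ell$ and last $k$ periods. The number unmatched is $U=\sum_z(N_z-N_z')_+$.

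A scoring observation in $z$ is unmatched only if $N_z'$ is at most the number of other scoring visits to $z$. These counts are independent binomials. For $h=\sqrt{k/\ell}\ge1$, the Chernoff bound for this event is

$$\exp\{p_z\ell(h-1)-p_zk(1-1/h)\}=e^{-p_z(\sqrt k-\sqrt\ell)^2}.$$

Consequently

$$\mathbb E(N_z-N_z')_+\le\ell p_z\,e^{-p_z(\sqrt k-\sqrt\ell)^2},\qquad\mathbb EU\le\ell\,M\big(n-2\sqrt{n\ell}\big).\tag{10}$$

Changing one category changes $U$ by at most one, so $\operatorname{Var}U\le n/4$ [17, Cor. 3.2]. Also,

$$S\ge\sum_tw_t\{Y_t-m_P(Z_t)\}-(B+B_P)U.$$

The first $\ell$ summands are i.i.d. with mean $\theta(P)$ and variance at most one. Each partner term has mean zero given the past and its own category, and conditional second moment at most one. The sum therefore has mean $\ell\theta(P)$ and variance at most $2\ell\le n$.

The whole right side has standard deviation at most $2\sqrt n$. Chebyshev's inequality gives (5). ∎

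### Proof of Theorem 1

For the upper bounds, use Proposition 1 with $\ell=\lfloor\eta^2n/4\rfloor$. Then $n-2\sqrt{n\ell}\ge(1-\eta)n$, and the sampling terms are $O(n^{-1/2})$.

For the missing-mass lower bound, set $b=\min(B,\eta/13)$ and $T=(1+\eta/3)n$. Then $\gamma_b\le4b\le\eta/3$, so $(1+\gamma_b)T\le(1+\eta)n$.

In category $z$, let $X,Y$ be fair signs with $f_z(x,y)=\delta_zxy$, where $\delta_z$ is given by (4). This law has $m_P=0$ and

$$\theta(P)=b\,M\big((1+\gamma_b)T\big)\ge b\,M\big((1+\eta)n\big).$$

By Theorem 2, $P^n$ is within $e^{-\eta^2n/36}$ of a mixture of laws in $\mathcal N(b)\subseteq\mathcal N(B)$. Every level-$\alpha$ test has power below $1-\beta$ at $P$ once $n\ge n_0$.

For the other lower bound, take $f_z(x,y)=\delta xy$ in every category. The chi-square divergence from the i.i.d. null with $\delta=0$ is $(1+\delta^2)^n-1$. It is as small as required when $\delta=c/\sqrt n$. ∎

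### Proof of Corollary 1

The laws in the lower bounds above have sign-valued variables, and their simulations satisfy the stated null. The midrank of a sign $V$ is a constant plus $V/4$, so $\vartheta=\theta/16$.

For the upper bound, form empirical midrank functions $\widehat F_V,\widehat F_W$ from the first $\lceil\eta n/2\rceil$ observations. On the remaining observations, set $X_t=2\widehat F_V(V_t)-1$ and $Y_t=2\widehat F_W(W_t)-1$. Given the first block, the null implies (2).

Under an i.i.d. law, the Dvoretzky–Kiefer–Wolfowitz inequality [18] bounds both uniform midrank errors by $C/\sqrt n$ with probability at least $1-\beta/2$. On that event, $|\theta-4\vartheta|\le C'/\sqrt n$. Apply Theorem 1 to the remaining observations with $\eta/2$ and $\beta/2$. ∎

### Proof of Proposition 2

For each of the $J$ categories visited at least twice, let $t<t'$ be its first two visits. Sum the terms $X_t(Y_t-Y_{t'})$, and reject if the sum exceeds $2\sqrt{J\log(1/\alpha)}$. Conditionally on the baseline sequence, (7) gives level $\alpha$.

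Under the alternative and given $J$, the selected categories form a uniform $J$-subset. The sum has mean $J\theta(P)$ and variance at most $5J$. Moreover,

$$\mathbb EJ\ge K\binom n2K^{-2}(1-1/K)^{n-2}\ge\frac{n^2}{4eK}.$$

Negative association of multinomial counts [19] gives $\operatorname{Var}J\le\mathbb EJ$. Since $\theta(P)\le1$, the hypothesis forces $n^2/K\ge C^2$. Two applications of Chebyshev's inequality finish the proof. ∎

### Proof of Theorem 3

*Lower bounds.* For $K\ge2$ and $n\ge\max(K,n_0)$, give $K-1$ categories mass $1/n$ each. The proof of Theorem 1 with $\eta=1$ supplies an undetectable binary law with $D(P)\ge(K-1)/(13e^2n)$. Extra observations can always be ignored, so $n^*\ge cK/\varepsilon$ for small $\varepsilon$.

The other term follows from the standard mixture argument [4]. Take uniform masses and $f_z=\varepsilon\sigma_zxy$ with independent random signs $\sigma_z$. Relative to independent fair signs, one plus the chi-square divergence is

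$$\mathbb E\Big(1+\frac{\varepsilon^2}K\sum_z\sigma_z\sigma_z'\Big)^n\le\exp\frac{n^2\varepsilon^4}{2K}.$$

Thus $n^*\ge c\sqrt K/\varepsilon^2$. This term dominates when $K=1$.

*The test.* Use training, scoring and reference blocks of lengths $\ell,\ell,4\ell$, where $\ell\ge K$. Put

$$\Lambda=\ell/K,\qquad\tau=\frac\beta{8\Lambda\sqrt K}.$$

Split the training visits to $z$ into $L_z$ disjoint consecutive pairs, dropping at most one visit. Each pair gives $(X-X')(Y-Y')/4\in[-1,1]$. Let $g_z$ be their average times $\tau\omega_z$, where $\omega_z=\min(L_z,\Lambda)$. Set $g_z=0$ if $L_z=0$.

Let $N_z,N_z'$ be the scoring and reference counts. Score only the first $J_z=\min(L_z,N_z)$ scoring visits to $z$. Compute $S$ as in Algorithm 1, with $B=1$ and forecasts $g_{Z_t}X_t$. Put $V=\sum_zJ_zg_z^2$, and reject if $S-V\ge\log(1/\alpha)$.

The weights are $\mathcal G_t$-measurable and their squares sum to at most $2V$. Inequality (6) gives level $\alpha$.

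*Power.* Under an i.i.d. law,

$$S\ge S^\circ-2\sum_z|g_z|(N_z-N_z')_+,\qquad S^\circ=\sum_zg_zT_z.$$

Here $T_z$ sums $X_t(Y_t-m_P(z))$ over scored visits and subtracts $X_t(Y_{\pi(t)}-m_P(z))$ over their partners. Given all categories, the variables $g_z,T_z$ are mutually independent. For $L_z>0$,

$$\mathbb Eg_z=\tfrac12\tau\omega_z\theta_z,\quad\operatorname{Var}g_z\le\frac{\tau^2\omega_z^2}{L_z},\quad\mathbb ET_z=J_z\theta_z,\quad\operatorname{Var}T_z\le2J_z.$$

Write $G=\tfrac12\tau\sum_z\omega_zJ_z\theta_z^2$ for the conditional mean of $S^\circ$, and put $\rho=\beta/8$. Using $J_z\le L_z$ and $\omega_z\le\Lambda$, still conditionally,

$$\mathbb EV\le\tfrac12\rho G+\rho^2,\qquad\operatorname{Var}S^\circ\le2\,\mathbb EV+2\rho G\le3\rho G+2\rho^2.$$

By the Markov and Chebyshev inequalities, outside probability $\beta/2$,

$$S^\circ-V\ge G-\sqrt{3G/2+1}-(G/4+1)\ge G/2-3.\tag{11}$$

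Let $\lambda_z=\ell p_z$. Since $|g_z|\le\tau L_z$ and the blocks are independent, (10) bounds the expected matching penalty by $\tau\sum_z\lambda_z^2e^{-\lambda_z}\le\tau K$. Outside probability $\beta/4$, the penalty is at most $4\tau K/\beta$.

It remains to bound $G$ from below. A binomial count $N$ with mean $\lambda$ satisfies

$$\mathbb E(\lambda/2-N)_+\le\frac{\mathbb E(N-\lambda)^2}{2\lambda}\le\frac12.$$

Applying this to the training and scoring counts gives $\mathbb E(\lambda_z/4-J_z)_+\le5/4$. Hence, outside probability $\beta/4$,

$$\sum_zJ_z|\theta_z|\ge\frac{\ell\varepsilon}4-\frac{5K}\beta\ge\frac{\ell\varepsilon}8,$$

provided $\ell\ge64K/(\beta\varepsilon)$. Also $\sum_{J_z>0}J_z/\omega_z\le K+\ell/\Lambda=2K$. Cauchy–Schwarz now gives

$$G\ge\frac{\tau\ell^2\varepsilon^2}{256K}=\frac{\beta\ell\varepsilon^2}{2048\sqrt K}.$$

The same condition on $\ell$ makes $4\tau K/\beta\le G/4$. Together with (11), this yields $S-V\ge G/4-3$ with probability at least $1-\beta$. The right side exceeds $\log(1/\alpha)$ when $\ell\ge C\sqrt K/\varepsilon^2$. ∎

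### Proof of Theorem 4

*Lower bound.* The $n^{-1/2}$ bound is as in Theorem 1. Partition the unit cube into cubes of side $h=1/\lceil n^{1/d}\rceil$. Let $\chi(z)$ be the sup-norm distance from $z$ to the boundary of its cube, divided by $h$.

Apply Theorem 2 with the cube as category and the pair $(Z,Y)$ as outcome. Let $X$ be a fair sign. The base outcome law is a uniform position with an independent fair sign. Take

$$T=2n,\qquad b=h^s/13,\qquad f(x,(z,y))=\delta\chi(z)xy,$$

where $\delta=b\,e^{-(1+\gamma_b)Th^d}\ge be^{-8/3}$. The target law has $m_P=0$ and $\theta(P)=\delta\int\chi\asymp n^{-s/d}$.

By items 1 and 2 of Theorem 2, each simulated process satisfies (2). On every cube, $m$ is a multiple of $\chi$ with coefficient at most $b$ in absolute value. Since $0\le\chi\le1/2$ and $\chi$ vanishes on cube boundaries,

$$|m(z)-m(z')|\le b\min(1,\|z-z'\|_\infty/h)\le\|z-z'\|_\infty^s.$$

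The simulations thus lie in the null, and item 3 gives the bound.

*Upper bound.* Assume $n\ge64$ and score the first $\ell=\lfloor n/2\rfloor$ observations. Choose $J$ with $2^{Jd}\le n<2^{(J+1)d}$. Split the later observations into consecutive blocks $j=0,\dots,J$ of lengths $k_j=\lfloor2^{-j/2}n/8\rfloor\ge1$. Their total length is at most $n/2$.

Level-$j$ cubes are dyadic with side $2^{j-J}$. In block $j$, the first arrival in such a cube becomes the partner of every still unmatched scoring point in that cube. Every point is matched by level $J$. Set

$$S=\sum_{t\le\ell}\big\{X_t(Y_t-Y_{\pi(t)})-\|Z_t-Z_{\pi(t)}\|_\infty^s\big\},\qquad V=\ell+\sum_{t'>\ell}|\pi^{-1}(t')|^2.$$

Reject if $V\le v$ and $S>\sqrt{2v\log(1/\alpha)}$, where $v=Cn$. Under the null, $S\le\sum w_t(Y_t-\mu_t)$ with $\mathcal G_t$-measurable weights and $\sum w_t^2\le V$. Inequality (7) gives level $\alpha$.

Under the alternative, a given level-$j$ cube is empty in block $j$ with probability at most $e_j=\exp(-2^{j/2}/16)$. Put $e_{-1}=1$. A scoring point reaches block $j$ with probability at most $e_{j-1}$. Therefore

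$$\mathbb E\|Z_t-Z_{\pi(t)}\|_\infty^s\le\sum_j2^{(j-J)s}e_{j-1}=O(n^{-s/d}).$$

For $j\ge1$, a level-$j$ cube contains waiting points only if one of its $2^d$ children was empty in the preceding block. That event is independent of its scoring count. Summing the second moments of these counts gives

$$\mathbb EV\le\ell+\ell\sum_j2^de_{j-1}\big(1+2^{(j+1)d}\big)=O(n).$$

Finally,

$$S\ge\sum_tw_t\{Y_t-m_P(Z_t)\}-2\sum_{t\le\ell}\|Z_t-Z_{\pi(t)}\|_\infty^s.$$

The first sum has mean $\ell\theta(P)$ and variance at most $\mathbb EV$. The Markov and Chebyshev inequalities give power $1-\beta$ when $\theta(P)\ge C'(n^{-1/2}+n^{-s/d})$.

*Exogenous baseline.* Apply the test of Proposition 2 to cubes of side $h=1/\lceil n^{2/(d+2s)}\rceil$, subtracting $h^s$ from each term. There are at least $n$ cubes because $d>2s$. The subtraction preserves validity, and the mean per term is at least $\theta(P)-2h^s$. The boundary is thus $O(h^s+h^{-d/2}/n)=O(n^{-2s/(d+2s)})$. ∎

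## References

[1] P. Ni, F. Medda and R. Okhrati, "When a high score is an illusion: Certifying genuine versus repackaged forecasting skill," arXiv:2609.19223, 2026.

[2] R. D. Shah and J. Peters, "The hardness of conditional independence testing and the generalised covariance measure," *Ann. Statist.*, vol. 48, 2020.

[3] I. Kim, M. Neykov, S. Balakrishnan and L. Wasserman, "Local permutation tests for conditional independence," *Ann. Statist.*, vol. 50, 2022.

[4] C. L. Canonne, I. Diakonikolas, D. M. Kane and A. Stewart, "Testing conditional independence of discrete distributions," *Proc. STOC*, 2018.

[5] M. Neykov, S. Balakrishnan and L. Wasserman, "Minimax optimal conditional independence testing," *Ann. Statist.*, vol. 49, 2021.

[6] M. Arellano and O. Bover, "Another look at the instrumental variable estimation of error-components models," *J. Econometrics*, vol. 68, 1995.

[7] G. Chamberlain, "Feedback in panel data models," *J. Econometrics*, vol. 226, 2022.

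[8] S. Bonhomme, K. Dano and B. S. Graham, "Identification in a binary choice panel data model with a predetermined covariate," *SERIEs*, vol. 14, 2023.

[9] V. Chernozhukov, I. Fernández-Val, J. Hahn and W. Newey, "Average and quantile effects in nonseparable panel models," *Econometrica*, vol. 81, 2013.

[10] A. Mikusheva and M. Sølvsten, "Linear regression with weak exogeneity," arXiv:2308.08958.

[11] Y. Deshpande, L. Mackey, V. Syrgkanis and M. Taddy, "Accurate inference for adaptive linear models," *Proc. ICML*, 2018.

[12] K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey and M. J. Wainwright, "Near-optimal inference in adaptive linear regression," arXiv:2107.02266.

[13] L. Lin, M. Ying, S. Ghosh, K. Khamaru and C.-H. Zhang, "Statistical limits of adaptive linear models: Low-dimensional estimation and inference," arXiv:2310.00532.

[14] I. J. Good, "The population frequencies of species and the estimation of population parameters," *Biometrika*, vol. 40, 1953.

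[15] R. J. Aumann and M. Maschler, *Repeated Games with Incomplete Information*. MIT Press, 1995.

[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[17] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[18] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, 1990.

[19] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, vol. 11, 1983.
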